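# Solving Variational Inequalities in the Mean Against All Nonexpansive Mappings: The Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set of diameter $D<\infty$ in a real Hilbert space $H$, and let $A:C\to H$ satisfy $\|Ax\|\le G$. Neither monotonicity nor continuity is assumed. We give an explicit deterministic iteration, with one evaluation of $A$ and one projection per step, such that
$$\frac1N\sum_{n=1}^N\langle Ax_n,x_n-Sx_n\rangle\le \frac{c\,GD}{\log^2N},\qquad N\ge2,$$
for all nonexpansive $S:C\to C$ simultaneously, where $c$ is an absolute constant. This order is optimal among randomized algorithms on balls of dimension at least a constant times $\log^7N$. If $C$ is not compact, the Lipschitz constant $1$ of the mappings $S$ cannot be increased. As a consequence, one scheme converges strongly to a zero of every Lipschitz operator on $H$ that has a zero and is $g$-monotone for some Lipschitz, strongly monotone $g$. The scheme does not use $g$.

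## 1. Introduction

Let $A:C\to H$ and $g:C\to C$ be nonlinear mappings. The general variational inequality of Noor [2] asks for $x\in C$ such that
$$\langle Ax,v-g(x)\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
Liou, Yao, Tseng, Lin and Yang [1] added the requirement that $g(x)$ be fixed by a nonexpansive mapping $S$, and studied the iteration
$$g(x_{n+1})=\beta g(x_n)+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(g(x_n)-\lambda Ax_n)\big].\tag{1.2}$$
Their operator $A$ need not be monotone. It satisfies instead a sign condition relative to a strongly monotone $g$, and the iteration is built from that $g$. The methods of [3, 4] are likewise built from the mapping that appears in their sign condition.

We ask whether one method can exploit all such sign conditions without being told which one holds. A monotone $g$ is encoded by its nonexpansive resolvents $(I+tg)^{-1}$, so the question can be posed for nonexpansive mappings alone.

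For $g=I$, a point $x$ solves (1.1) if and only if $\langle Ax,x-Sx\rangle\le0$ for every $S$ in the set $\mathcal N(C)$ of nonexpansive self-mappings of $C$. For nonmonotone $A$, finding such a point can take exponentially many evaluations in the dimension [5]. We therefore ask for the inequality in the mean. The problem is to find a finitely supported probability measure $\mu$ on $C$ with
$$\operatorname{gap}(\mu):=\sup_{S\in\mathcal N(C)}\int\langle Ax,x-Sx\rangle\,d\mu(x)\le\varepsilon.\tag{MVI}$$
If some $S\in\mathcal N(C)$, known or not, satisfies $\langle Ax,x-Sx\rangle\ge\psi(x)$ on $C$, then (MVI) gives $\int\psi\,d\mu\le\varepsilon$. For constant $S$ this is a condition of Minty type.

Problem (MVI) is an expected variational inequality in the sense of Zhang et al. [6], and its online form is known as $\Phi$-regret minimization. Polynomial algorithms exist for affine test mappings [6, 8], and hardness is known for quadratic ones [6]. Projected gradient descent handles proximal mappings and, more generally, mappings for which $I-S$ is a gradient field [9–11]. It does not solve (MVI): on the unit disc, with $A$ the rotation by $\pi/2$ and $S=-A$, iterates started on the circle have $\langle Ax_n,x_n-Sx_n\rangle=1$ for all $n$. The general method of [7] applies to $\mathcal N(C)$ in finite dimension, but its bound depends on the entropy of that class, which is exponential in the dimension.

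Dimension-free logarithmic rates are known for swap regret and calibration [12–16], and lower bounds appear in [14, 16, 17]. Those algorithms play a distribution against a vector that does not depend on the point drawn. For affine $S$ one can pass to the mean of that distribution, but for nonlinear $S$ this reduction fails. We know of no earlier dimension-free bound for (MVI).

We use a mean value iteration in the sense of Mann [18], in which the single parameter $\beta$ of (1.2) is replaced by a range of parameters. For an integer $m\ge1$, put
$$\beta_k=\frac{2^k}{2^k+1},\qquad w_k=\frac{\min\{k,\,2m+1-k\}}{m(m+1)},\qquad k=1,\dots,2m,\tag{1.3}$$
so that $\sum_kw_k=1$. Starting from $v_{1,k}=u\in C$, define
$$z_n=\sum_kw_kv_{n,k},\qquad x_n=P_Cz_n,\qquad v_{n+1,k}=\beta_kv_{n,k}+(1-\beta_k)(x_n-\lambda\tilde a_n).\tag{1.4}$$
Here $a_n=Ax_n$, and $\tilde a_n$ is the projection of $a_n$ onto $\{a:\langle a,z_n-x_n\rangle\ge0\}$. Explicitly, $\tilde a_n=a_n$ if $\langle a_n,z_n-x_n\rangle\ge0$, and otherwise the component of $a_n$ along $z_n-x_n$ is removed.

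For bounded $C$ and bounded $A$, we show that (1.4), with restarts, solves (MVI) at the rate $1/\log^2N$ (Theorem 3.1). On the unit ball, in dimension at least a constant times $\varepsilon^{-7/2}$ and with $\|Ax\|\le1$, the number of evaluations needed is $2^{\Theta(\varepsilon^{-1/2})}$ (Theorem 3.2 and Corollary 3.3). For noncompact $C$, nonexpansiveness is the exact threshold (Proposition 3.4). Corollary 3.5 returns to $g$-monotone problems with Lipschitz data on $H$. Our constants are large, and we make no claim of practical speed.

Several ideas are borrowed. Working on many time scales at once goes back to [12, 13]; see also the harmonic weights of [15]. The correction $\tilde a_n$ adapts a device from [19]. Lemma 2.5 is a multiplier argument in the spirit of Zames and Falb [20]. The lower bound uses the dyadic factorization of partial sums [21] and the chain technique of [22].

## 2. Preliminaries

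Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle z-P_Cz,P_Cz-v\rangle\ge0,\quad\forall z\in H,\ v\in C.\tag{2.1}$$
A mapping $B$ is *$g$-monotone* if $\langle Bx-By,g(x)-g(y)\rangle\ge0$ for all $x,y$.

We use the following standard facts [23].

(i) A continuous monotone mapping on $H$ is maximal monotone. Its resolvents are nonexpansive and everywhere defined, its zero set is closed and convex, and its graph is sequentially weak–strong closed.

(ii) A Lipschitz, strongly monotone mapping on $H$ is a bijection with Lipschitz inverse. Its variational inequality on any nonempty closed convex set has exactly one solution.

**Lemma 2.1** (Kaluza [24]). *If $p_j>0$ for $j\ge0$ and $p_j^2\le p_{j-1}p_{j+1}$ for $j\ge1$, then all nonconstant coefficients of the power series $1/\sum_jp_j\zeta^j$ are nonpositive.*

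**Lemma 2.2** (Kirszbraun–Valentine [25]). *A nonexpansive mapping from a subset of one Hilbert space into another has a nonexpansive extension to the whole space.*

**Lemma 2.3** (Lin–Sternfeld [26]). *If $C$ is not compact, there is a Lipschitz mapping $T:C\to C$ with $\inf_{x\in C}\|x-Tx\|>0$.*

The next lemma explains the choice of weights in (1.3). Put
$$\phi_k(\zeta)=\frac{1-\beta_k}{1-\beta_k\zeta}=\frac1{1+2^k(1-\zeta)},\qquad p(\zeta)=\sum_{k=1}^{2m}w_k\phi_k(\zeta).$$
For $|\zeta|\le1$ we have $\operatorname{Re}(1-\zeta)\ge0$, and hence
$$\operatorname{Re}\phi_k\ge|\phi_k|^2>0.\tag{2.2}$$

**Lemma 2.4.** *If $|\zeta|=1$ and $\zeta\ne1$, then $V:=\operatorname{Re}p-|p|^2$ is positive and $|\operatorname{Im}p|\le224\sqrt V/m$.*

*Proof.* Let $s=1-\zeta$, $r_k=2^k|s|$ and $\eta_k=r_k|\phi_k|^2$. Then $|\operatorname{Im}\phi_k|\le\eta_k$. By (2.2),
$$V\ge\sum_kw_k|\phi_k|^2-|p|^2=\sum_{i<j}w_iw_j|\phi_i-\phi_j|^2.\tag{2.3}$$
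Since $\operatorname{Re}s\ge0$, the sequence $|\phi_k|$ decreases and the sequence $r_k|\phi_k|=|s|/|2^{-k}+s|$ increases. For $i\le k\le j$ with $i<j$, it follows that
$$|\phi_i-\phi_j|=(r_j-r_i)|\phi_i||\phi_j|\ge\tfrac12|\phi_i|\,r_j|\phi_j|\ge\tfrac12\eta_k.$$
If $k\le m$, keep in (2.3) only the pairs with $i\le k$ and $j>m$. Their total weight is
$$\frac{k(k+1)}{4m(m+1)}\ge\frac{m^2w_k^2}{4}.$$
If $k>m$, the pairs with $i\le m$ and $j\ge k$ give the same bound $m^2w_k^2/4$, by symmetry. Thus $V>0$ and
$$w_k\eta_k\le4\sqrt V/m\quad\text{for every }k.\tag{2.4}$$

Next, $\max\{1,r_k\}\le|1+2^ks|\le2\max\{1,r_k\}$. With $\xi=-\log_2|s|$, this gives
$$\tfrac14\,2^{-|k-\xi|}\le\eta_k\le2^{-|k-\xi|}.$$
Let $k_0\in\{1,\dots,2m\}$ be nearest to $\xi$. Then $|k-\xi|\ge|k-k_0|+|k_0-\xi|-1$, so $\eta_k\le8\cdot2^{-|k-k_0|}\eta_{k_0}$. Also $w_k\le(1+|k-k_0|)w_{k_0}$. Therefore
$$|\operatorname{Im}p|\le\sum_kw_k\eta_k\le8w_{k_0}\eta_{k_0}\sum_{j\in\mathbb Z}(1+|j|)2^{-|j|}=56\,w_{k_0}\eta_{k_0}.$$
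Now apply (2.4). ∎

**Lemma 2.5.** *Let $K\subset H$ be convex with diameter at most $\Delta$, and let $u,y_1,\dots,y_N\in K$ be arbitrary. Define*
$$v_{1,k}=u,\qquad v_{n+1,k}=\beta_kv_{n,k}+(1-\beta_k)y_n,\qquad z_n=\sum_kw_kv_{n,k}.$$
*Then, for every nonexpansive $T:K\to K$,*
$$\sum_{n=1}^N\langle z_n-y_n,z_n-Tz_n\rangle\le c_1\Delta^2\,\frac{N+4^m}{m^2},\qquad c_1=\frac{224^2}2+24.\tag{2.5}$$

*Proof.* We first pass to periodic sequences. Extend $\{y_n\}$ to $\mathbb Z$ with period $N$, and put
$$f_{n,k}=(1-\beta_k)\sum_{j\ge0}\beta_k^jy_{n-j},\qquad f_n=\sum_kw_kf_{n,k}.$$
These points lie in the convex hull of $y_1,\dots,y_N$, and $f_{n,k}=\beta_kf_{n-1,k}+(1-\beta_k)y_n$. Hence, for $1\le n\le N$,
$$\|v_{n,k}-f_{n-1,k}\|\le\beta_k^{n-1}\Delta,\qquad\|f_{n,k}-f_{n-1,k}\|\le(1-\beta_k)\Delta.$$
Using $\sum_{i\ge1}i2^{-i}=2$, we obtain
$$\sum_{n=1}^N\|z_n-f_n\|\le\Delta\sum_kw_k\big(2^{k+1}+N2^{-k}\big)\le\Delta\,\frac{8\cdot4^m+2N}{m^2}.$$
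For $y\in K$, the function $z\mapsto\langle z-y,z-Tz\rangle$ is $3\Delta$-Lipschitz on $K$. Replacing $z_n$ by $f_n$ therefore changes the left side of (2.5) by at most $24\Delta^2(N+4^m)/m^2$.

Next we invert the averaging. The Taylor coefficients $p_j=\sum_kw_k(1-\beta_k)\beta_k^j$ of $p$ satisfy the hypothesis of Lemma 2.1, by the Cauchy–Schwarz inequality. By (2.2), $1/p$ is analytic near the closed unit disc. Since $p(1)=1$, it follows that
$$q(\zeta):=\frac1{p(\zeta)}-1=\sum_{j\ge1}\nu_j(1-\zeta^j),\qquad\nu_j\ge0,\quad\sum_j\nu_j<\infty.$$

Consider $N$-periodic $H$-valued sequences with the inner product $(f,h)=\sum_{n=1}^N\langle f_n,h_n\rangle$, and define
$$(Qh)_n=\sum_j\nu_j(h_n-h_{n-j}).$$
Let $Q_s$ and $Q_a$ be the symmetric and skew parts of $Q$. We use the unitary transform $\hat h(\zeta)=N^{-1/2}\sum_{n=1}^Nh_n\zeta^n$, where $\zeta^N=1$, with values in the complexification of $H$. Under it, $Q$, $Q_s$ and $Q_a$ become multiplication by $q$, $\operatorname{Re}q$ and $i\operatorname{Im}q$. Moreover $\hat f=p\hat y$, so $y-f=Qf$.

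Every periodic sequence $h$ satisfies
$$(Q_sh,h)=\frac12\sum_j\nu_j\sum_{n=1}^N\|h_n-h_{n-j}\|^2.$$
Take $h_n=f_n-Tf_n$. Since $T$ is nonexpansive and $\nu_j\ge0$, we have $(Q_s(f-h),f-h)\le(Q_sf,f)$. Equivalently, $(Q_sf,h)\ge\frac12(Q_sh,h)$. Hence
$$(f-y,h)=-(Qf,h)\le-\tfrac12(Q_sh,h)-(Q_af,h).\tag{2.6}$$

The frequency $\zeta=1$ contributes nothing to the right side of (2.6). At every other frequency, $\operatorname{Re}q=V/|p|^2$ and $|\operatorname{Im}q|=|\operatorname{Im}p|/|p|^2$. The contribution there is at most
$$-\frac{V}{2|p|^2}\|\hat h\|^2+\frac{|\operatorname{Im}p|}{|p|}\|\hat y\|\|\hat h\|\le\frac{(\operatorname{Im}p)^2}{2V}\|\hat y\|^2\le\frac{224^2}{2m^2}\|\hat y\|^2,$$
by Lemma 2.4. Finally,
$$\sum_{\zeta\ne1}\|\hat y(\zeta)\|^2=\sum_{n=1}^N\|y_n-\bar y\|^2\le N\Delta^2,$$
where $\bar y$ is the mean of $y_1,\dots,y_N$. This proves (2.5). ∎

The last lemma supplies the test mapping for the lower bound.

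**Lemma 2.6.** *Let $C$ be the closed unit ball of $H$ and let $0<\sigma\le1$. Suppose that $a_t,b_t\in H$, for $1\le t\le M$, satisfy $\|a_t\|\le2$ and*
$$\langle a_s,a_t\rangle\ge\langle b_s,b_t\rangle+\sigma\quad\text{for all }s,t.$$
*Then there is $S\in\mathcal N(C)$ such that $\langle a_t,Sx\rangle\le\langle b_t,x\rangle-\sigma/12$ for all $x\in C$ and all $t$.*

*Proof.* Let $\delta=\sigma/6$, and let $\mathbf e_t$ be the standard basis of $\mathbb R^M$. In $H\oplus\mathbb R\oplus\mathbb R^M$, put
$$Jx=\big(\sqrt{1-\delta}\,x,\ \sqrt\delta,\ 0\big),\qquad\tilde b_t=\big(b_t/\sqrt{1-\delta},\ -\sqrt\delta,\ \kappa_t\mathbf e_t\big).$$
Since $\|b_t\|\le2$ and $\delta\le1/6$,
$$\frac{\langle b_s,b_t\rangle}{1-\delta}+\delta\le\langle b_s,b_t\rangle+6\delta\le\langle a_s,a_t\rangle.$$
We can therefore choose $\kappa_t\ge0$ so that $\|\tilde b_t\|=\|a_t\|$. Then $\|a_s-a_t\|\le\|\tilde b_s-\tilde b_t\|$ for all $s,t$.

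By Lemma 2.2, there is a nonexpansive mapping $U$ into $H$ with $U0=0$ and $U(-\tilde b_t/\delta)=-a_t/\delta$. Put $S=UJ$. It is nonexpansive, and $\|Sx\|\le\|Jx\|\le1$ on $C$. Expanding the inequality $\|Sx+a_t/\delta\|^2\le\|Jx+\tilde b_t/\delta\|^2$ gives
$$\langle a_t,Sx\rangle\le\langle\tilde b_t,Jx\rangle+\frac\delta2=\langle b_t,x\rangle-\frac\delta2.\qquad∎$$

## 3. Main Results

The upper bound holds for arbitrary vectors $a_n$, so it also applies online.

**Theorem 3.1.** *Let $C$ have diameter at most $D$, where $0<D<\infty$, and let $\lambda,G>0$. Run (1.4) with any vectors $a_n$ such that $\|a_n\|\le G$, where $a_n$ may depend on $x_1,\dots,x_n$. Then, for all $N\ge1$ and all $S\in\mathcal N(C)$,*
$$\sum_{n=1}^N\langle a_n,x_n-Sx_n\rangle\le c_1\frac{(D+2\lambda G)^2}{\lambda}\cdot\frac{N+4^m}{m^2}.\tag{3.1}$$
*Now take $\lambda=D/(2G)$, and run (1.4) afresh for $4^m$ steps with $m=1,2,\dots$ in turn. The concatenated sequence satisfies*
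$$\sup_{S\in\mathcal N(C)}\frac1N\sum_{n=1}^N\langle a_n,x_n-Sx_n\rangle\le\frac{c\,GD}{\log^2N},\qquad N\ge2,\tag{3.2}$$
*where $c$ is an absolute constant.*

*Proof.* Let $K=\{y:\operatorname{dist}(y,C)\le\lambda G\}$. This set is convex and has diameter at most $D+2\lambda G$. Since $\|\tilde a_n\|\le\|a_n\|$, the points $y_n=x_n-\lambda\tilde a_n$ lie in $K$. The mapping $T=SP_C$ is a nonexpansive self-mapping of $K$, and $Tz_n=Sx_n$.

Put $e_n=z_n-x_n$. Then $\tilde a_n=a_n+t_ne_n$ for some $t_n\ge0$, and $\langle\tilde a_n,e_n\rangle\ge0$. By (2.1), also $\langle e_n,x_n-Sx_n\rangle\ge0$. Therefore
$$\begin{aligned}
\langle z_n-y_n,z_n-Tz_n\rangle&=\langle e_n+\lambda\tilde a_n,\ e_n+x_n-Sx_n\rangle\\
&=\|e_n\|^2+\lambda\langle\tilde a_n,e_n\rangle+(1+\lambda t_n)\langle e_n,x_n-Sx_n\rangle+\lambda\langle a_n,x_n-Sx_n\rangle\\
&\ge\lambda\langle a_n,x_n-Sx_n\rangle.
\end{aligned}$$
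Summing over $n$ and applying Lemma 2.5 gives (3.1).

For $\lambda=D/(2G)$, the $i$th run, or any initial part of it, contributes at most $16c_1GD\,4^i/i^2$. If step $N$ belongs to the $m$th run, then $4^{m-1}\le N<4^{m+1}$. Since $\sum_{i\le m}4^i/i^2=O(4^m/m^2)$, we obtain (3.2). ∎

We now show that no method has a better order. An *algorithm* may evaluate $A$ at adaptively chosen points of $C$, use randomness and perform unlimited computation. It returns a finitely supported probability measure on $C$, whose atoms need not be points at which $A$ was evaluated.

**Theorem 3.2.** *There are absolute constants $c_2,c_3$ with the following property. Let $\ell\ge3$ be an integer, let $\dim H\ge c_2\ell^7$, and let $C$ be the closed unit ball. For every algorithm making at most $2^{\ell-1}-2$ evaluations, there is a $c_3\ell^{9/2}$-Lipschitz mapping $A:C\to C$ for which the output $\mu$ satisfies*
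$$\operatorname{gap}(\mu)\ge\frac1{576\,\ell^2}$$
*with probability at least $1/2$.*

*Proof.* We construct a random operator bounded by $2$, and halve it at the end. Put
$$M=2^{\ell-1},\qquad\tau=\frac1{144\,\ell^{3/2}},\qquad\varepsilon=\frac1{144\,\ell^2},\qquad d=\frac{80\,\ell}{\tau^4}=80\cdot144^4\,\ell^7.$$
Identify a subspace of $H$ with $\mathbb R^d$. For each of the $2^\ell-1$ dyadic subintervals $I$ of $\{1,\dots,M\}$, choose $e_I$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, for each fixed $x\in C$,
$$\mathbb P\big(|\langle e_I,x\rangle|>\tau^2/2\big)\le2e^{-10\ell}.\tag{3.3}$$
Let $\mathcal E$ be the event that $|\langle e_I,e_J\rangle|\le\tau^2/2$ for all $I\ne J$. It fails with probability at most $4^\ell e^{-10\ell}$.

*First, we construct the test mapping.* Each $t\in\{1,\dots,M\}$ lies in exactly $\ell$ dyadic intervals. Let $\mathcal D_t$ be the partition of $\{t,\dots,M\}$ into maximal dyadic intervals. These have distinct lengths, so there are at most $\ell$ of them. Define
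$$a_t=\frac1{\ell^{1/2}}\sum_{I\ni t}e_I,\qquad r_t=\frac1{2\ell^{3/2}}\sum_{I\in\mathcal D_t}e_I,\qquad b_t=a_t-r_t.$$
The sums defining $a_s$ and $r_t$ have one common term if $s\ge t$, and none otherwise. On $\mathcal E$, the inner product of two sums of at most $\ell$ distinct vectors $e_I$ differs from their number of common terms by at most $\ell^2\tau^2/2\le1/16$. Hence $\|a_t\|\le2$, and for all $s,t$,
$$\begin{aligned}
\langle a_s,a_t\rangle-\langle b_s,b_t\rangle&=\langle a_s,r_t\rangle+\langle a_t,r_s\rangle-\langle r_s,r_t\rangle\\
&\ge\frac{1-1/8}{2\ell^2}-\frac{\ell+1/16}{4\ell^3}\ge\frac1{6\ell^2}.
\end{aligned}$$
On $\mathcal E$, Lemma 2.6 therefore gives $S\in\mathcal N(C)$ with
$$\langle a_t,x-Sx\rangle\ge\langle r_t,x\rangle+2\varepsilon,\quad\forall x\in C,\ 1\le t\le M.\tag{3.4}$$

*Next, we define the operator.* Let $\chi(r)=\min\{1,\max\{0,|r|/\tau-1\}\}$, and put
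$$\theta_t(x)=\max_{I:\,\min I\ge t}\chi(\langle e_I,x\rangle),\qquad Ax=a_1+\sum_{t=1}^{M-1}\theta_t(x)(a_{t+1}-a_t).\tag{3.5}$$
Since $\theta_t$ is nonincreasing in $t$, the vector $Ax$ is a convex combination of the $a_t$. The weight of $a_t$ is $\theta_{t-1}-\theta_t$ for $t<M$, where $\theta_0=1$. The weight of $a_M$ is $\theta_{M-1}$.

Call $x$ *$t$-quiet* if $\theta_t(x)=0$, that is, if $|\langle e_I,x\rangle|\le\tau$ whenever $\min I\ge t$.

Suppose that $t<M$ and that $a_t$ has positive weight. Then $\theta_t(x)<1$, so $|\langle e_I,x\rangle|<2\tau$ for all $I\in\mathcal D_t$. Hence $|\langle r_t,x\rangle|\le\tau/\sqrt\ell=\varepsilon$. By (3.4), on $\mathcal E$ we have
$$\langle Ax,x-Sx\rangle\ge\varepsilon\quad\text{for every $(M-1)$-quiet }x\in C.\tag{3.6}$$
At all other points of $C$, the left side is at least $-4$.

*We check that $A$ is Lipschitz on the event $\mathcal E$.* Suppose that $j\ge1$ of the numbers $|\langle e_I,x\rangle|$ exceed $\tau$. Adding the corresponding vectors with suitable signs gives $j^2\tau^2\le j+j^2\tau^2/2$, so $j\le2/\tau^2$. Thus the sequence $t\mapsto\theta_t(x)$ changes value at most $2/\tau^2$ times.

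For $x,x'\in C$, the sequence $\theta_t(x)-\theta_t(x')$ is therefore constant on each of at most $5/\tau^2$ consecutive blocks. Its absolute value is at most $\|x-x'\|/\tau$. The sum for $Ax-Ax'$ telescopes on each block, and so
$$\|Ax-Ax'\|\le20\,\tau^{-3}\|x-x'\|.$$

*Finally, we show that few evaluations do not suffice.* Let $A_t$ be obtained from (3.5) by deleting from the maxima all $I$ with $\min I\ge t$, an empty maximum being $0$. Then $A_t$ depends only on those $e_I$ with $\min I\le t$, and $A_tx=Ax$ at every $t$-quiet point.

Simulate the algorithm, answering its $t$th query $x_t$ by $A_tx_t$. In this simulation, $x_t$ is independent of all $e_I$ with $\min I\ge t$. By (3.3), the probability that some $x_t$ is not $t$-quiet is at most $4^\ell e^{-10\ell}$. Outside that event, the simulation coincides with the true run on $A$.

There are at most $M-2$ queries, so the simulated output $\mu$ is independent of all $e_I$ with $\min I\ge M-1$. Let $\omega$ be the $\mu$-mass of the points that are not $(M-1)$-quiet. By (3.3), $\mathbb E\,\omega\le2^{\ell+1}e^{-10\ell}$. By Markov's inequality,
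$$\mathbb P(\omega>\varepsilon/10)\le1440\,\ell^2\,2^{\ell+1}e^{-10\ell}.$$

The three failure probabilities add up to less than $1/2$. When none of these failures occurs, (3.6) gives
$$\operatorname{gap}(\mu)\ge(1-\omega)\varepsilon-4\omega\ge\varepsilon/2.$$
By averaging, some realization of $\{e_I\}$ in $\mathcal E$ gives this inequality with probability at least $1/2$ over the randomness of the algorithm. Evaluating $A$ is equivalent to evaluating $A/2$, and $A/2$ has the stated properties. ∎

**Corollary 3.3.** *Let $\varepsilon>0$ be sufficiently small. Let $C$ be the closed unit ball of a Hilbert space whose dimension is at least a suitable absolute constant times $\varepsilon^{-7/2}$. The worst-case number of evaluations needed to solve (MVI) with probability $2/3$, for operators bounded by $1$, is $2^{\Theta(\varepsilon^{-1/2})}$. The upper bound is attained deterministically. The lower bound holds already for $O(\varepsilon^{-9/4})$-Lipschitz operators.*

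*Proof.* For the upper bound, take $a_n=Ax_n$ in (3.2), and let $\mu$ be the empirical measure of $x_1,\dots,x_N$. For the lower bound, apply Theorem 3.2 with the largest $\ell$ such that $1/(576\ell^2)>\varepsilon$. ∎

The Lipschitz constant of the test mappings cannot be increased.

**Proposition 3.4.** *Let $C$ be bounded and not compact. There is a bounded Lipschitz mapping $A:C\to H$ such that, for every $\delta>0$, some $(1+\delta)$-Lipschitz $S:C\to C$ satisfies $\inf_{x\in C}\langle Ax,x-Sx\rangle>0$.*

*Proof.* Take $T$ from Lemma 2.3, and put $A=I-T$ and $S=(1-t)I+tT$. For small $t>0$, the mapping $S$ is $(1+\delta)$-Lipschitz, and $\langle Ax,x-Sx\rangle=t\|x-Tx\|^2$. ∎

We now return to the question raised by (1.2).

**Corollary 3.5.** *Let $B,E:H\to H$ be Lipschitz, with $\Omega=B^{-1}(0)\neq\emptyset$. Suppose that there is a Lipschitz, strongly monotone $g:H\to H$ such that $B$ is $g$-monotone and, for some $\sigma>0$,*
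$$\langle Ex-Ey,g(x)-g(y)\rangle\ge\sigma\|x-y\|^2,\quad\forall x,y\in H.\tag{3.7}$$
*Fix $u\in H$. For each $m\ge1$, run $4^m$ steps of (1.4) with $\lambda=1$ and operator $A_m=B+m^{-1/4}E$, on the closed ball $C_m$ with center $u$ and radius $\rho_m=m^{1/8}$. Let $\bar x_m$ be the mean of these iterates. Then $\bar x_m$ converges strongly to the unique $x^*\in\Omega$ such that*
$$\langle Ex^*,g(x)-g(x^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{3.8}$$

The choice $Ex=x-u$ always satisfies (3.7). With it, the scheme uses neither $g$ nor any constant of the problem.

*Proof.* We begin with Browder's regularization argument [27]. By (ii), $\tilde B=Bg^{-1}$ is Lipschitz and monotone, and $\tilde E=Eg^{-1}$ is Lipschitz and $\sigma'$-strongly monotone for some $\sigma'>0$. The set $g(\Omega)=\tilde B^{-1}(0)$ is closed and convex, so (3.8) has a unique solution $x^*$. Also, $A_m$ has a unique zero $q_m$.

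Put $y^*=g(x^*)$ and $y_m=g(q_m)$. Monotonicity of $\tilde B$ gives $\langle\tilde Ey_m,y_m-y^*\rangle\le0$, and therefore
$$\sigma'\|y_m-y^*\|^2\le\langle\tilde Ey^*,y^*-y_m\rangle.\tag{3.9}$$
Thus $\{y_m\}$ is bounded and $\tilde By_m\to0$. By (i), the weak cluster points of $\{y_m\}$ lie in $g(\Omega)$. Now (3.8) and (3.9) give $y_m\to y^*$, and hence $q_m\to x^*$.

Let $g_m=g-y_m$ and $S_m=(I+g_m/m)^{-1}$, and let $\gamma$ be the strong monotonicity constant of $g$. For large $m$ and $\|x-u\|\ge\rho_m$,
$$\langle g_m(x),x-u\rangle\ge\gamma\|x-u\|^2-\|g_m(u)\|\|x-u\|\ge0.$$
It follows that $S_m(C_m)\subset C_m$. Indeed, if $x\in C_m$ and $x'=S_mx\notin C_m$, then
$$\|x'-u\|^2\le\langle x-u,x'-u\rangle\le\rho_m\|x'-u\|,$$
which is a contradiction.

On $C_m$, both $A_m$ and $g_m$ are $O(\rho_m)$, with constants independent of $m$. Since $m(x-S_mx)=g_m(S_mx)$ and $g$ is Lipschitz,
$$\|g_m(x)-m(x-S_mx)\|=O(\rho_m/m),\qquad x\in C_m.$$
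Applying (3.1) with $N=4^m$ and $S=S_m$, we obtain
$$\frac1N\sum_{n=1}^N\langle A_mx_n,g_m(x_n)\rangle\le O(\rho_m^2/m).$$
On the other hand, $A_mq_m=0$ gives $\langle A_mx,g_m(x)\rangle\ge\sigma m^{-1/4}\|x-q_m\|^2$ for all $x$. By convexity, $\|\bar x_m-q_m\|^2=O(m^{-1/2})$. Hence $\bar x_m\to x^*$. ∎

**Remark 3.6.** Consider the problem of [1] with a nonempty solution set. Assume in addition that $g$ is Lipschitz and that $A,F,g$ satisfy their hypotheses on all of $H$. That is, $g$ is $\gamma$-strongly monotone, $F$ is $L$-Lipschitz with $L<\gamma$, and
$$\langle Ax-Ay,g(x)-g(y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.$$
For $0<\lambda_0<2\alpha$, put
$$B=g-SP_C(g-\lambda_0A),\qquad E=g-F.$$
The mapping $U=P_C(I-\lambda_0Ag^{-1})$ is averaged and has a common fixed point with $S$, so $\operatorname{Fix}(SU)=\operatorname{Fix}S\cap\operatorname{Fix}U$. Hence $B=(I-SU)g$ is $g$-monotone, and its zeros are exactly the solutions. Condition (3.7) holds with $\sigma=\gamma(\gamma-L)$, and (3.8) is the inequality that selects the limit in [1]. Under these additional assumptions, Corollary 3.5 reaches that limit from values of $B$ and $E$ alone.
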